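# Close but Incomplete: Exact Aggregation of Cyclic Rank-Two Preferences Is NP-Hard with at Most Two Missing Comparisons per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen, and Yan showed that a maximum-likelihood ranking can be found by angular sorting when the log-odds have the rank-two form $W_{ij}=\det(h_i,h_j)$ and every pair is compared. They asked which incomplete observation graphs admit a similar reduction.

We show that tractability is lost on almost complete graphs. Even with the factors supplied, exact aggregation is NP-hard when six items miss two comparisons each and every other item misses one. It is also NP-hard when no comparison is missing but at most one per item has its sign reversed. Under the Exponential Time Hypothesis (ETH), both cases require time $2^{\Omega(n)}$.

If the missing comparisons lie among $k$ items, then $n^{O(k)}$ arithmetic operations suffice, and under ETH the exponent must grow linearly in $k$. Finally, complete graphs and stars are the only connected observation graphs on which some rotation of the angular order is always optimal. The lower bounds concern exact optimization with factors encoded in binary.

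## 1 Introduction

Evaluation campaigns rarely compare every pair of systems. A judge may abstain, a query may fail, or two variants of one model may be deliberately kept apart. An aggregation rule is therefore more useful if it tolerates a few absent comparisons.

Under the Bradley–Terry model with known scores, such absences are harmless. The score order agrees with every pair, so it remains optimal whichever pairs are deleted. For cyclic preferences, every order disagrees with some pairs, and a deletion can change which disagreements are cheapest.

Liu, Chen, and Yan [1] identified a cyclic class with exact inference. If $W_{ij}=\det(h_i,h_j)$ for vectors $h_i\in\mathbb R^2$, the log-likelihood of an order is a constant plus the signed area of a polygon. Their algorithm CloseSort maximizes this area in $O(n\log n)$ time. The area identity uses every pair, and they leave open which incomplete graphs preserve an exact geometric reduction.

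Hardness on arbitrary graphs is easy to see. Subdivide each arc of a feedback arc set instance twice, and give the three kinds of vertices the factors $(1,0)$, $(0,1)$, and $(-1,-1)$. In that construction almost all pairs are missing. It says nothing about data in which each item is compared with all but one or two others.

Our main result is that this nearly complete case is already NP-hard. Six items with long factors are forced to trace a seven-pointed star. Each remaining item then has two competitive positions, so it behaves as a binary variable. One missing comparison per item binds these variables into rigid groups whose effects on each other almost cancel. The uncancelled part encodes Partition.

We prove three things.

1. **Hardness on almost complete data.** Exact aggregation is NP-hard on the complete multipartite graphs $K_{3,3,2,\ldots,2}$. It is also NP-hard on complete data with a matching of reversed comparisons. Under ETH, the $O(n2^n)$ dynamic program is optimal in both cases up to the constant in the exponent (Theorem 1).
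2. **The cost of $k$ affected items.** An arbitrary residual among $k$ items can be handled in $n^{O(k)}$ operations (Theorem 2). Under ETH, an exponent linear in $k$ is necessary even for missing comparisons alone (Theorem 3).
3. **Where angular sorting survives.** Among connected graphs, a rotation of the polar order is always optimal exactly for complete graphs and stars (Proposition 1).

**Table 1.** Exact aggregation from supplied rank-two factors. Running-time lower bounds assume ETH.

| Departure from complete rank-two data | Complexity | Source |
|---|---|---|
| None | $O(n\log n)$ | [1] |
| Missing pairs among $k$ items | $n^{\Theta(k)}$ | Theorems 2, 3 |
| One missing pair per item, two for six items | NP-hard, $2^{\Theta(n)}$ | Theorem 1(a) |
| At most one reversed pair per item | NP-hard, $2^{\Theta(n)}$ | Theorem 1(b) |

## 2 Setup and likelihood reduction

An *instance* consists of factors $h_1,\ldots,h_n\in\mathbb Q^2$ and a symmetric *mask* $\theta_{ij}\in\{1,0,-1\}$. Its log-odds and objective are

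$$
W_{ij}=\theta_{ij}\det(h_i,h_j),\qquad J(\pi)=\sum_{r<s}W_{\pi_r\pi_s}.
$$

A pair is *missing* if $\theta_{ij}=0$ and *reversed* if $\theta_{ij}=-1$. A missing pair contributes the factor $1/2$ to the likelihood of every order, which is equivalent to omitting it. As in [1], the log-likelihood is $J(\pi)/2$ plus a constant.

The decision problem asks whether $\max_\pi J(\pi)\ge t$ for a given rational $t$. It lies in NP. We write $L$ for the binary length of an input.

Our reductions start from Partition: given positive integers $s_1,\ldots,s_m$, decide whether $\sum_j\tau_js_j=0$ for some $\tau\in\{\pm1\}^m$.

**Lemma 1 (Hardness of Partition [2, 3, 4]).** *Partition is NP-complete. Under ETH, there is $c_0>0$ such that it cannot be solved in time $2^{c_0m}\operatorname{poly}(L)$.*

The second statement combines the sparsification lemma [3] with the textbook reduction from 3-SAT to Subset Sum [4]. That reduction uses two numbers per variable and two per clause, and passing to Partition adds two more.

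## 3 Frames: from orders to binary choices

A *frame* is an instance with factors $f_1,\ldots,f_q$ such that $W_{st}\ge0$ for all $s<t$ and $W_{s,s+1}>0$ for all $s<q$. Its unique optimal order is $1,\ldots,q$. Its *vertices* are $x_0=0$ and $x_s=f_1+\cdots+f_s$. *Slot* $s$ is the gap after the first $s$ frame items.

An extra item with factor $v$, compared with the whole frame and placed in slot $s$, adds

$$
\sum_{t\le s}\det(f_t,v)+\sum_{t>s}\det(v,f_t)=\det(2x_s-x_q,\,v) \tag{1}
$$

to $J$. We call $v$ a *port* if $\det(x_s,v)$ is maximized at exactly two slots $\ell<r$, and $x_\ell\ne x_r$. These slots hold the left and right *ends* of the port.

We use families of ports $v_c$ in which each slot holds at most two ends, and ports sharing a slot are not parallel. List the ends by slot, putting $c$ before $d$ within a slot if $\det(v_c,v_d)>0$. This gives a *word* in which every port occurs twice.

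The word defines a symmetric *coupling matrix* $K$. If the word restricted to $c,d$ reads $cdcd$, set

$$
K_{cd}=K_{dc}=\det(v_c,v_d). \tag{2}
$$

Set $K_{cd}=0$ if the two letters do not alternate or if $c=d$.

A *spin system* on these ports is a finite set $U$ with a mask on its pairs. Each $u\in U$ has a port $c(u)$, a rational weight $w_u>0$, and a rational field $b_u$. The energy of $\sigma\in\{\pm1\}^U$ is

$$
H(\sigma)=\sum_{\{u,u'\}}\theta_{uu'}K_{c(u)c(u')}\,w_uw_{u'}\,\sigma_u\sigma_{u'}+\sum_u b_u\sigma_u .
$$

**Lemma 2 (Simulation).** *Take a frame with ports, a spin system on them, and a rational $\eta>0$. Assume that no pair in $U$ is reversed, or that no two ports share a slot. In polynomial time one can compute a rational $C$ and an instance on the frame items together with $U$, such that*

$$
\Bigl|\,2\max_\pi J(\pi)-C-\max_\sigma H(\sigma)\Bigr|\le\eta .
$$

*The instance has the given masks on the frame and on $U$, and mask $1$ between them.*

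**Proof.** *Pair interactions.* Put $g_u=w_uv_{c(u)}$. Let $\Psi(\pi)$ be twice the contribution of the pairs in $U$ when their factors are the $g_u$.

For each $\sigma$, define an order $\pi_\sigma$ as follows. Keep the frame in order, and put $u$ at the left end of its port if $\sigma_u=-1$ and at the right end otherwise. Arrange the ends as in the word, and order items at the same end arbitrarily.

Two items at the same port contribute zero to $\Psi(\pi_\sigma)$. Suppose $u,u'$ have ports $c,d$ in the pattern $cdcd$. Then $u'$ precedes $u$ only when $(\sigma_u,\sigma_{u'})=(1,-1)$, so the pair contributes

$$
\theta_{uu'}K_{cd}\,w_uw_{u'}\,(1-\sigma_u+\sigma_{u'}+\sigma_u\sigma_{u'}).
$$

If two distinct ports do not alternate, the relative order of their items depends on at most one spin. Hence

$$
\Psi(\pi_\sigma)=H(\sigma)+C_0+\sum_u\beta_u\sigma_u \tag{3}
$$

for computable rationals $C_0$ and $\beta_u$.

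*Factors.* If the port of $u$ has slots $\ell<r$, choose a rational vector $z_u$ with $\det(x_r-x_\ell,z_u)=-\beta_u/2$. Give frame item $s$ the factor $Mf_s$, and give $u$ the factor $g_u+z_u/M$, where $M\ge1$ is fixed below. By bilinearity,

$$
2J=M^2\Phi_2+M\Phi_1+(\Psi+Z)+\Phi_- .
$$

Here $\Phi_2$, $\Phi_1$, and $Z$ collect the $f$–$f$, $f$–$g$, and $f$–$z$ determinants, and $\Phi_-$ collects the negative powers of $M$. Put

$$
\Gamma=2\Bigl(\sum_s\|f_s\|_1+\sum_u\|g_u\|_1+\sum_u\|z_u\|_1\Bigr)^2 .
$$

Every order has $|\Phi_1|\le\Gamma$, $|\Psi+Z|\le\Gamma$, and $|\Phi_-|\le\Gamma/M$.

*Forcing the positions.* Call an order *proper* if the frame is in order and every $u$ lies in a slot of its port. Both $\Phi_2$ and $\Phi_1$ are constant on proper orders. From the numbers $W_{s,s+1}$ and (1), compute $\gamma\in(0,1]$ such that:

- disordering the frame lowers $\Phi_2$ by at least $\gamma$;
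- with the frame in order, any improper placement lowers $\Phi_1$ by at least $\gamma$.

Take $M=\max\{1,\,7\Gamma/\gamma,\,\Gamma/\eta\}$. Relative to any proper order, the first violation loses at least $M^2\gamma-2M\Gamma-4\Gamma>0$ in $2J$. The second loses at least $M\gamma-4\Gamma>0$. Thus every optimal order is proper.

*Value.* Let $\pi$ be proper, and let $\sigma$ record its choices of slots. In the slot $s$ of item $u$, we have $2x_s=x_\ell+x_r+\sigma_u(x_r-x_\ell)$. So (1) gives

$$
Z(\pi)=C_1-\sum_u\beta_u\sigma_u
$$

for a computable $C_1$. The orders $\pi$ and $\pi_\sigma$ differ only inside slots. By the hypothesis of the lemma, every pair inside a slot contributes nonnegatively to $\Psi(\pi_\sigma)$, so $\Psi(\pi)\le\Psi(\pi_\sigma)$.

By (3), the maximum of $\Psi+Z$ over proper orders is therefore $C_0+C_1+\max H$. Since $|\Phi_-|\le\eta$, the claim follows. ∎

## 4 Hardness on almost complete data

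With a fixed number of ports, the spins interact mainly through a few weighted totals. To obtain many independent choices, we need groups of spins that flip together without being felt by other groups.

A *gadget* is a masked set of between two and six spins $i$, each with a port $c(i)$ and a sign $\epsilon_i\in\{\pm1\}$. Its matrix is $S_{ij}=\epsilon_i\epsilon_jK_{c(i)c(j)}$. We require $S$ to have integer entries of absolute value at most 15, and to satisfy two conditions.

- **Cancellation.** Every row of $S$ sums to zero.
- **Rigidity.** We have $\theta_{ij}S_{ij}\ge0$ for all $i\ne j$, and the pairs with $\theta_{ij}S_{ij}>0$ form a connected graph on the spins.

Cancellation needs negative entries, whereas rigidity forbids them. The mask reconciles the two, because it acts inside a copy of the gadget but not between copies.

**Lemma 3 (Encoding Partition).** *Fix a gadget. From a Partition instance one can compute, in polynomial time, a number $H^\star$ and a spin system consisting of $m$ copies of the gadget, with mask $1$ between copies. Its maximum energy is $H^\star$ if a partition exists, and at most $H^\star-1$ otherwise.*

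**Proof.** By rigidity $S\ne0$, so by cancellation it has a negative entry $-\mu\le-1$. Let $d$ be the indicator vector of the two indices of that entry. Since $S$ has zero diagonal, $d^\top Sd=-2\mu$.

Put $T=\sum_js_j$ and $R_j=10^{4j}T$ for $j\ge0$. For $1\le j\le m$, give spin $i$ of copy $j$ the weight $w_{ji}=R_j+s_jd_i$ and field zero. Write $\tau_{ji}=\epsilon_i\sigma_{ji}$ and $\xi_j=(w_{ji}\tau_{ji})_i$. Then

$$
H=\sum_jH_j+\sum_{j<l}\xi_j^\top S\xi_l,\qquad
H_j=\sum_{i<i'}\theta_{ii'}S_{ii'}\,w_{ji}w_{ji'}\,\tau_{ji}\tau_{ji'} .
$$

Call copy $j$ *aligned* if all its $\tau_{ji}$ have a common value $\tau_j$. By rigidity, $H_j$ takes its maximum $H_j^\star$ in both aligned states, and is at most $H_j^\star-2R_j^2$ in all others. By cancellation, an aligned copy satisfies

$$
S\xi_j=\tau_js_j\,Sd. \tag{4}
$$

Suppose a maximizer has an unaligned copy, and let $j$ be the largest such index. By (4), the interaction of copy $j$ with all the others is $\xi_j^\top Sy$, where

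$$
y=\sum_{l>j}\tau_ls_l\,d+\sum_{l<j}\xi_l,\qquad
\|y\|_\infty\le R_0+\cdots+R_{j-1}\le 2\cdot10^{-4}R_j .
$$

In every state of copy $j$, this interaction has absolute value at most

$$
36\cdot15\cdot2R_j\cdot2\cdot10^{-4}R_j<R_j^2 .
$$

Aligning copy $j$ gains at least $2R_j^2$ internally and loses less than $2R_j^2$ externally, a contradiction.

All copies are therefore aligned in a maximizer. On such states, (4) gives

$$
H=\sum_jH_j^\star-2\mu\sum_{j<l}\tau_j\tau_ls_js_l
=H^\star-\mu\Bigl(\sum_j\tau_js_j\Bigr)^2,
$$

where $H^\star=\sum_jH_j^\star+\mu\sum_js_j^2$. ∎

**Theorem 1 (Almost complete data).** *The decision problem is NP-complete under each of the following restrictions.*

*(a) No pair is reversed, and the missing pairs form two vertex-disjoint triangles together with a perfect matching on the other items.*

*(b) No pair is missing, and the reversed pairs form a matching.*

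*Under ETH, there is $c>0$ such that neither case can be solved in time $2^{cn}\operatorname{poly}(L)$.*

**Proof.** We exhibit a frame and a gadget for each case.

*Frame for (a).* Take

$$
f_1,\ldots,f_6=(1,5),\ (-3,-3),\ (5,2),\ (-6,0),\ (5,-2),\ (-3,3),
$$

with the pairs inside $\{1,3,5\}$ and inside $\{2,4,6\}$ missing. The nine observed log-odds are

$$
W_{12}=W_{34}=W_{45}=12,\quad W_{23}=W_{56}=9,\quad W_{25}=W_{36}=21,\quad W_{14}=30,\quad W_{16}=18 .
$$

All are positive, so this is a frame. Its vertices are

$$
x_0,\ldots,x_6=(0,0),\ (1,5),\ (-2,2),\ (3,4),\ (-3,4),\ (2,2),\ (-1,5).
$$

They are the corners of a convex heptagon, visited in steps of three. Table 2 gives six ports, which point along six sides of that heptagon.

**Table 2.** The values $\det(x_s,v_c)$, with row maxima in bold.

| Port | $s=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|--:|--:|--:|--:|--:|--:|--:|
| $v_1=(2,-2)$ | **0** | −12 | **0** | −14 | −2 | −8 | −8 |
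| $v_2=(-6,3)$ | 0 | **33** | 6 | **33** | 15 | 18 | 27 |
| $v_3=(1,-2)$ | 0 | −7 | **2** | −10 | **2** | −6 | −3 |
| $v_4=(1,2)$ | 0 | −3 | −6 | **2** | −10 | **2** | −7 |
| $v_5=(-6,-3)$ | 0 | 27 | 18 | 15 | **33** | 6 | **33** |
| $v_6=(2,2)$ | **0** | −8 | −8 | −2 | −14 | **0** | −12 |

The ends in shared slots are ordered by

$$
\det(v_1,v_6)=8,\quad \det(v_3,v_1)=\det(v_6,v_4)=2,\quad \det(v_4,v_2)=\det(v_5,v_3)=15 .
$$

With bars separating the slots, the word is

$$
1\,6\mid2\mid3\,1\mid4\,2\mid5\,3\mid6\,4\mid5 .
$$

*Gadget for (a).* Put spin $i$ at port $i$, with $\epsilon_1=-1$ and all other signs $+1$. Equation (2) gives

$$
S=\begin{pmatrix}
0&6&2&0&0&-8\\
6&0&9&-15&0&0\\
2&9&0&4&-15&0\\
0&-15&4&0&9&2\\
0&0&-15&9&0&6\\
-8&0&0&2&6&0
\end{pmatrix}.
$$

Every row sums to zero. The negative entries form the perfect matching $\{1,6\},\{2,4\},\{3,5\}$, and we declare these pairs missing. The positive entries contain the path $1,2,3,4,5,6$, so the gadget is rigid.

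*Frame for (b).* Take $f_1=(1,2)$, $f_2=(-2,-2)$, and $f_3=(2,1)$, with the pair $\{1,3\}$ reversed. Then $W_{12}=W_{23}=2$ and $W_{13}=3$. The vertices are $(0,0),(1,2),(-1,0),(1,1)$.

The vector $v_a=(1,0)$ is a port with slots $0,2$, and $v_b=(0,1)$ is a port with slots $1,3$. No slot is shared, and $K_{ab}=1$.

*Gadget for (b).* Put four spins at ports $a,b,a,b$, with signs $+,-,-,+$. Then

$$
S_{12}=S_{34}=-1,\qquad S_{14}=S_{23}=1,\qquad S_{13}=S_{24}=0 .
$$

Every row sums to zero. Reversing $\{1,2\}$ and $\{3,4\}$ leaves a positive four-cycle, so the gadget is rigid.

*Reduction.* In each case, apply Lemma 3 and then Lemma 2 with $\eta=1/4$. The resulting mask has the stated form, and a partition exists if and only if

$$
2\max_\pi J(\pi)\ge C+H^\star-\tfrac12 .
$$

The number of items is $6m+6$ in case (a) and $4m+3$ in case (b). Lemma 1 gives both conclusions. ∎

Rescaling all factors by a common constant does not change the optimal orders. Theorem 1 therefore holds even when all log-odds lie in $[-1,1]$.

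Case (b) also limits the residual analysis of [1]. There, $W=W_0+E$ with $W_0$ of rank two, and a sufficiently small entrywise $\ell_1$ norm of $E$ guarantees exactness. Row sparsity cannot replace that assumption: one nonzero entry of $E$ per row already gives NP-hardness, even when the decomposition is supplied.

## 5 The cost of $k$ affected items

Theorem 1 spreads the missing comparisons over all items. When they are confined to $k$ items, the others still follow the polar order, in at most $k+1$ runs.

**Theorem 2 (Exact aggregation with $k$ affected items).** *Let $W_{ij}=\det(h_i,h_j)+E_{ij}$, where the factors are given and $E$ is a skew matrix supported on the pairs inside a given set of $k$ items. An optimal order can be found in $O(k!\,(n+1)^{k+3})$ arithmetic operations.*

**Proof.** Assume $n\ge2$. Call the other $n-k$ items *regular*, and fix a counterclockwise cyclic polar order of them. In any ranking, the $k$ affected items leave $k+1$ gaps. Call a ranking a *candidate* if the regular items in each gap form an arc of the cyclic order, traversed counterclockwise.

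A candidate is determined by the order of the affected items and the first regular item, if any, of each gap. There are at most $k!\,(n+1)^{k+1}$ candidates, and each can be evaluated in $O(n^2)$ operations. It remains to show that one of them is optimal.

*General position.* Assume that $\det(h_u,\sum_{i\in I}h_i)\ne0$ whenever $I$ is nonempty and $u\notin I$. Let $x_0,\ldots,x_n$ be the prefix sums of the factors in an optimal order, and let a regular item $u$ occupy position $t$.

Moving $u$ to just after position $s>t$ changes $J$ by $-2\det(h_u,x_s-x_t)$. Moving it to just after position $s<t-1$ changes $J$ by $-2\det(h_u,x_s-x_{t-1})$. By optimality, every other prefix sum lies strictly to the left of the segment from $x_{t-1}$ to $x_t$.

Each regular item is therefore a counterclockwise edge of the convex hull of the prefix sums. Two regular items adjacent in the ranking are consecutive hull edges, so no other regular direction lies between theirs. The order is a candidate.

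*Degenerate factors.* Keep $E$ fixed, and approximate the factors by general-position factors with the chosen cyclic order. This is possible after separating vectors on a common ray and replacing zero vectors by short ones. The finite set of candidates is unchanged. One candidate is optimal along a subsequence of the approximations, and hence in the limit. ∎

For the lower bound, we show that a frame of linear size can realize any word. Write $(x,y)^\perp=(-y,x)$.

**Lemma 4 (Universal frames).** *Take nonzero vectors $v_1,\ldots,v_p\in\mathbb Q^2$, a word containing each index twice, and a rational $\varepsilon>0$. In polynomial time one can construct a frame with at most $12p$ items and no reversed pair, together with ports $v'_c$ satisfying $\|v'_c-v_c\|\le\varepsilon$. These ports have the given word and share no slot.*

**Proof.** Using the rational parametrization of the circle, choose distinct rational unit vectors $e_c$ and rationals $\lambda_c>0$ such that $v'_c=\lambda_ce_c$ is within $\varepsilon$ of $v_c$. Choose a rational $\rho\in(0,1)$ with $\rho<1-\langle e_c,e_d\rangle$ for all $c\ne d$.

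Assign the points $P_c^\pm=-e_c^\perp\pm\rho e_c$ to the two occurrences of $c$. They satisfy

$$
\det(P_c^\pm,e_c)=1,\qquad
\det(P_d^\pm,e_c)\le\langle e_d,e_c\rangle+\rho<1\quad(d\ne c). \tag{5}
$$

We construct a path from the origin that visits these points in the order of the word, always turns left, and has all its other vertices in the open unit disk.

To visit a point $P$, use the closed triangle with edges

$$
P,\qquad \tfrac12P^\perp-P,\qquad -\tfrac12P^\perp .
$$

Both consecutive determinants equal $\|P\|^2/2>0$. The vertices other than $P$ are $0$ and $P^\perp/2$, which lie in the open unit disk.

Suppose one such triangle ends with edge $F$ and the next begins with edge $F'$. Choose $y_3$ not parallel to $F$, with $\det(y_3,F')>0$. One of $-F'^\perp$ and $F'-F'^\perp$ works. Set

$$
y_1=\operatorname{sign}(\det(F,y_3))\,(y_3-F),\qquad y_2=-y_1-y_3 .
$$

Then $\det(F,y_1)=\det(y_1,y_2)=\det(y_2,y_3)=|\det(F,y_3)|>0$. Scale the closed triangle $y_1,y_2,y_3$ into the open unit disk, and insert it between $F$ and $F'$.

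The path has $12p-3$ edges. Use them as factors and observe only consecutive pairs, which gives a frame. By (5), $\det(x_s,v'_c)$ is maximized exactly at the visits to $P_c^-$ and $P_c^+$. ∎

**Theorem 3 (The exponent is linear in $k$).** *Under ETH, there is $c>0$ such that the following holds for every sufficiently large fixed $k$. No algorithm running in time $O(L^{ck})$ decides all instances with no reversed pair whose missing pairs lie among $k$ items.*

**Proof.** Put $\kappa=\lfloor k/36\rfloor$, and take a Partition instance with $m\ge\kappa$ numbers and total $T$. Split the numbers into $\kappa$ nonempty groups of size at most $\lceil m/\kappa\rceil$. Let $\mathcal Z_i$ be the set of signed sums of group $i$. We must decide whether one element of each $\mathcal Z_i$ can be chosen so that the sum is zero.

*A quadratic form.* Put $\Lambda=\kappa^2T^2+1$. For $A_i,B_i,Y_i\in\mathcal Z_i$, let

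$$
Q=-\Lambda\sum_i\bigl[(A_i-Y_i)^2+(B_i-Y_i)^2\bigr]-\sum_iA_i^2-2\sum_{j<i}A_iB_j .
$$

If $A_i=B_i=Y_i$ for all $i$, then $Q=-(\sum_iY_i)^2$. Otherwise $Q\le-\Lambda+\kappa^2T^2=-1$. Thus $\max Q=0$ if a partition exists, and $\max Q\le-1$ otherwise.

*Cross terms.* Give every $A_i$ the vector $(1,0)$, every $B_i$ the vector $(0,-2)$, and every $Y_i$ the vector $(-\Lambda,2\Lambda)$. Use the word

$$
A_1\cdots A_\kappa\ \ (Y_1A_1B_1Y_1)\cdots(Y_\kappa A_\kappa B_\kappa Y_\kappa)\ \ B_1\cdots B_\kappa .
$$

Rule (2) gives $K_{A_iY_i}=K_{B_iY_i}=2\Lambda$, and $K_{A_iB_j}=-2$ for $j<i$. All other couplings vanish. Hence

$$
Q=\sum_{\{X,X'\}}K_{XX'}XX'-\sum_X\alpha_XX^2,
$$

where $X,X'$ range over the $3\kappa$ variables and every $\alpha_X>0$.

*Spins.* If $X$ ranges over $z_0<\cdots<z_N$, represent it by spins $\sigma_1,\ldots,\sigma_N$ at its port, with weights $(z_t-z_{t-1})/2$. In the last display, substitute

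$$
X\mapsto z_0+\sum_t(z_t-z_{t-1})\frac{1+\sigma_t}2,\qquad
X^2\mapsto z_0^2+\sum_t(z_t^2-z_{t-1}^2)\frac{1+\sigma_t}2 .
$$

Up to a constant, the result $\widetilde Q$ is the energy of a spin system whose mask is identically $1$.

Fix the spins of all other variables, and let $\phi$ be the resulting coefficient of $X$. Switching $\sigma_t$ from $-1$ to $1$ adds

$$
(z_t-z_{t-1})\bigl(\phi-\alpha_X(z_t+z_{t-1})\bigr).
$$

The second factor decreases with $t$, so some best choice switches on an initial segment of the spins. For a segment of length $t$, the two substitutions give $z_t$ and $z_t^2$. Applying this to each variable in turn shows that $\max\widetilde Q=\max Q$.

*Reduction.* Apply Lemma 4 to the vectors and word above. If $V$ is the largest vector length, each coupling changes by at most $\varepsilon(2V+\varepsilon)$. An $\varepsilon$ of polynomial bit length therefore changes every energy by at most $1/8$. Lemma 2 with $\eta=1/8$ then gives an instance whose optimum determines $\max Q$ within $1/4$, which decides Partition. All missing pairs lie in a frame of at most $36\kappa\le k$ items.

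If the Partition input has length $L_0$, the reduction takes time $(2^{m/\kappa}L_0)^{O(1)}$, with an absolute exponent. An $O(L^{ck})$ algorithm would thus solve Partition in time

$$
2^{O(m/\kappa+cm)}\operatorname{poly}(L_0).
$$

For a small absolute $c$ and all sufficiently large fixed $k$, this contradicts Lemma 1. ∎

## 6 Separation from angular sorting

CloseSort returns a rotation of the cyclic polar order. One might hope to adapt it to an incomplete graph by choosing a different cut. Call an observation graph *angular* if, for every choice of pairwise linearly independent factors, some rotation of the counterclockwise polar order is optimal.

**Proposition 1 (Angular graphs).** *A connected graph is angular if and only if it is complete or a star.*

**Proof.** Complete graphs are angular by [1, Theorem 1], or by the proof of Theorem 2 with $k=0$. For a star with center $u$, the rotation starting at direction $-h_u$ agrees with every observed pair.

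Now let the graph be connected and neither complete nor a star. It contains an induced three-vertex path. If the ends of every such path were leaves, then all neighbors of the middle vertex of one path would be leaves, and the graph would be a star. So there are distinct vertices $1,2,3,4$ with the pairs $12,23,34$ observed and the pair $24$ missing. Take

$$
h_1=(1,0),\quad h_2=(0,2),\quad h_3=(-1,-1),\quad h_4=(2,1).
$$

Then $W_{12}=W_{23}=2$, $W_{34}=1$, $W_{13}\in\{0,-1\}$, and $W_{14}\in\{0,1\}$.

The order $(1,2,3,4)$ disagrees with total weight $|W_{13}|\le1$. An order that puts $2$ before $1$, or $3$ before $2$, disagrees with weight at least $2$. Any other competitor keeps $1$ before $3$ and puts $4$ before $3$, so it disagrees with weight at least $|W_{13}|+1$.

Thus $(1,2,3,4)$ is the unique optimum on these four items, and it is not a rotation of their polar order $(1,4,2,3)$. Giving all other items sufficiently short generic factors completes the counterexample. ∎

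## 7 Related work

**Rank-two aggregation.** The closest work is that of Liu, Chen, and Yan [1], whose model and open question we take up. They attribute the polygon construction to Bader and Finkelshtein. The exchange and limiting arguments in Theorem 2 adapt the proof of their edge-ordering lemma. Rajkumar, Veerathu, and Mir [5] solve the sign-only problem on complete rank-two tournaments. Fogel, d'Aspremont, and Vojnovic [6] study missing and corrupted comparisons, with the different aim of recovering a transitive ground truth.

**Hardness of ordering.** Feedback arc set is NP-hard on tournaments [7, 8], and Kemeny aggregation is NP-hard for three voters [9, 10]. Leipold and Vallentin [11] derive hardness of a symplectic version of the area objective in growing dimension. These results do not keep the log-odds within a few entries per row of a rank-two matrix.

For factors in the positive quadrant, angular sorting is Smith's scheduling rule [12]. That problem becomes NP-hard under general precedence constraints but remains tractable under series-parallel ones, which include matchings [13]. Missing comparisons are harmless there because the preferences are transitive. Barbero, Paul, and Pilipczuk [14] parameterize other layout problems by the number of vertices at which a semicomplete digraph fails to be a tournament, a parameter analogous to our $k$.

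**Reduction techniques.** Writing Partition as an antiferromagnetic spin energy is standard [15]. So is splitting Subset Sum into lists of partial sums [16]. Theorem 3 passes through the resulting $k$-SUM problem, whose $n^{\Omega(k)}$ lower bound under ETH is due to Pătraşcu and Williams [17]. The alternation relation in (2) is that of circle graphs. The new ingredients are the frames and the cancelling gadgets that realize these energies with planar factors and few altered pairs.

## 8 Limitations

The reductions use factors of exponentially different lengths. They establish NP-hardness in the ordinary, weak sense, and do not exclude pseudopolynomial algorithms or accurate approximation. They also say nothing about random factors or randomly missing pairs.

Two gaps remain. Theorem 1(a) needs six items that miss a second comparison, and we do not settle the case in which the missing pairs form a matching. In terms of the total number $t$ of missing pairs, Theorems 2 and 3 place the best exponent only between $\Omega(\sqrt t)$, under ETH, and $O(t)$.

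## 9 Conclusion

Exact inference for cyclic rank-two preferences depends on completeness as well as on rank. It becomes NP-hard after deleting a matching and two triangles, or after reversing a matching. The convex geometry behind CloseSort does survive changes confined to $k$ items, at a cost of $n^{O(k)}$, and under ETH the linear growth of this exponent cannot be avoided.
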